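# Randomization tests for longitudinal data whose visit times depend on the group and on the observed past

Claude

*Autonomous unpublished manuscript*

**Summary**

Permuting whole subjects gives an exact test for a group effect if the visit times behave in the same way in all groups. We consider $m$ subjects with at most one visit in each of $n$ windows, where the law of a visit depends in an unknown way on the group and on an observed $d$-dimensional summary of the past. We construct a random deletion rule that makes the remaining visits nearly independent of groups and responses, with a prescribed density. For any statistic and arbitrary response curves, the resulting randomization test exceeds its level only through an approximation error.

Suppose that the log-odds of the visits are Hölder of order $\gamma$, that the subjects are independent with summaries whose density is bounded below, and that the prescribed density lies below the true ones by a fixed factor. Then the remaining data are within total variation $(mn)^{1/2}m^{-\gamma/(d+1)}$, up to a logarithmic factor, of a study with completely random visits. When subjects may return after a missed visit, this rate is optimal up to that factor: for $n\asymp m^\beta$, the reduction is possible if and only if $\gamma>(1+\beta)(d+1)/2$. Strictly below this threshold, no test can keep its level and match the power available with completely random visits.

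**Keywords:** Randomization test; Group effects; Irregular visit times; Missing at random; Sufficiency; Total variation.

## 1 INTRODUCTION

When growth curves are compared across treatments, the measurements on one subject are dependent, and the null distribution of a smoothed contrast is rarely tractable. Permuting subjects between groups avoids both difficulties.

Ferreira, Núñez-Antón and Rodríguez-Póo proposed such a test for a two-stage nonparametric model in which each group has its own density of visit times. In that case, however, the rows of the data matrix are not exchangeable under the null hypothesis, so the usual justification is lost. Their cochlear implant data raise a further difficulty, since attendance appears to depend on how well a subject hears. The permutation test of Zhu and Wang (2023) for sparse functional data also rests on exchangeable rows.

Inverse intensity weighting (Lin et al., 2004; Sang et al., 2022) handles such visits by fitting a model for them and studying a particular estimator asymptotically. The closest method to ours is multiple outputation (Pullenayegum, 2016), which deletes visits at random according to fitted intensities. It is also justified through the estimator computed afterwards. Conditional and local permutation tests (Rosenbaum, 1984; Berrett et al., 2020; Kim et al., 2022) redraw labels given covariates. Here the covariate would be the whole visit record, and a long record reveals the label.

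We ask whether the *entire data set* can be converted into one with completely random visits, without knowing the visit mechanism and without assumptions on the responses. Every test, bandwidth selector and confidence band for completely random visits could then be used unchanged. We show that this can be done, and we find how much smoothness of the visit mechanism it requires.

Our rule conditions on a sufficient statistic and applies rejection sampling to one subject after another. Removing an unknown parameter in this way goes back to von Neumann (1951) and Elias (1972), and the successive conditional laws are those of O'Reilly and Quesenberry (1973). The obstacle is that, with continuous covariates, a sufficient statistic may determine the data (see Barber and Janson, 2022). Our main technical result is that a rounded polynomial statistic, of dimension almost $m$, reveals almost nothing about *every* individual subject. Its proof combines an entropy bound with the self-correction of polynomials (Gemmell et al., 1991), the extraction of Bernoulli parts (McDonald, 1979) and the masking property of binomial noise (Dwork et al., 2006). The lower bounds follow the mixture method of Robins et al. (2009).

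Section 2 gives the model, and Section 3 the rule and its finite sample property. Section 4 contains the rate and its optimality. Section 5 deals with the group effect. All proofs are in the Appendix.

## 2 STATISTICAL MODEL AND HYPOTHESES

Subject $i=1,\dots,m$ has a label $G_i\in\{A,B\}$ and a measurable response curve $Y_i(\cdot)$. A visit at time $t$ records $Y_i(t)$, measurement error included. An example is

$$Y_i(t)=r(t)+r_{G_i}(t)+\epsilon_i(t),\tag{1}$$

but we impose no smoothness, moments or covariance structure. Let $W$ collect all labels, curves and covariates, and put $N=mn$. We assume throughout that:

- **(M.1)** The labels are uniformly distributed over the assignments with given group sizes $m_A$ and $m_B$.
- **(T.1)** In window $[s_j,s_{j+1})$, $j=1,\dots,n$, subject $i$ either misses the visit, written $u_{ij}=\emptyset$, or is seen at time $s_j+(s_{j+1}-s_j)u_{ij}$, with $u_{ij}\in[0,1)$.

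Let $\nu$ be Lebesgue measure on $[0,1)$ plus a unit mass at $\emptyset$, and let $\rho_{ij}$ indicate that subject $i$ is at risk in window $j$. In the *intermittent scheme*, $\rho_{ij}=1$ always. In the *dropout scheme*, $\rho_{ij}=1$ if and only if no earlier visit was missed, and $u_{ij}=\emptyset$ when $\rho_{ij}=0$.

- **(T.2)** There are observed summaries $x_{ij}\in[0,1)^d$, functions of $W$ and of the visits before window $j$. Given $W$ and these visits, the $u_{ij}$ of the subjects at risk are independent, with positive $\nu$-densities $g_{jG_i}(\cdot\mid x_{ij})$.

For instance, $x_{ij}$ may contain the last recorded response. We write $D=d+1$ and define the log-odds

$$\ell_{jG}(u,x)=\log\frac{g_{jG}(u\mid x)}{g_{jG}(\emptyset\mid x)}.$$

The statistician chooses *target* functions $q_j\ge0$ on $[0,1)$ with $\int q_j\le1$. The following hypotheses are used only where stated.

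- **(R.1)** Each $\ell_{jG}$ has Hölder norm of order $\gamma>0$ at most $C_0$ on $[0,1)^D$. That is, the function and its derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $C_0$, and the highest ones are Hölder with constant $C_0$ and exponent $\gamma-\lceil\gamma\rceil+1$.
- **(X.1)** For some $c_0>0$, $m_A,m_B\ge c_0m$. Given the labels, the subjects are independent and identically distributed within groups, and $P(\rho_{ij}=1,\,x_{ij}\in E\mid G_i)\ge c_0\,\mathrm{Leb}(E)$ for all $j$ and all Borel $E\subset[0,1)^d$.
- **(Q.1)** For some $\varepsilon\in(0,1)$, $q_j(u)\le(1-\varepsilon)g_{jG}(u\mid x)$ for all $j,G,u,x$.

Remark 1. The time model of Ferreira et al., with independently missed visits, is the intermittent scheme with $d=0$. In the dropout scheme, **(R.1)** and **(X.1)** together require $n$ to be bounded.

## 3 THE DELETION RULE AND FIRST PROPERTIES

Choose at random $m_0$ subjects from each group to form a *reserve*, and include this choice in $W$. The others are the *analysis subjects*.

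In the *ideal study*, the analysis subjects have visits $u^*_{ij}$ drawn independently of each other and of $W$, with density $q_j$ on $[0,1)$ and the remaining mass at $\emptyset$. In the dropout scheme, all visits after a subject's first $\emptyset$ are then set to $\emptyset$. The ideal data set $\mathcal D^*$ consists of the labels of the analysis subjects, their visits $u^*_{ij}$, and the responses at these visits.

Fix integers $k\ge0$, $R\ge2$ and $1/h$. Divide $[0,1)^D$ into cubic cells of side $h$. A point $(u,x)$ in the cell with lower corner $w$ has integer coordinates

$$z=\lfloor R\{(u,x)-w\}/h\rfloor\in\mathcal Z=\{0,\dots,R-1\}^D.$$

Let $\phi(z)\in\mathbb Z^K$ list the monomials in $z$ of degree at most $k$. The integer vector $T(G,x,u)$ has one block of length $K$ for each pair of a group and a cell. It equals $\phi(z)$ in the block of $G$ and of the cell containing $(u,x)$, and zero elsewhere. We put $T(G,x,\emptyset)=0$.

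For $j=1,\dots,n$ in turn, the rule proceeds as follows.

1. The *candidates* are all analysis subjects in the intermittent scheme, and those whose earlier visits were all retained in the dropout scheme. List the candidates, followed by the reserve subjects at risk. Number the list $1,\dots,M$, and write $u_i=u_{ij}$ and $T_i(u)=T(G_i,x_{ij},u)$.
2. Put $S_i=\sum_{l\ge i}T_l(u_l)$ and $Z_{M+1}(s)=I(s=0)$, and define
$$Z_i(s)=\int Z_{i+1}\{s-T_i(u)\}\,\nu(du),\qquad p_i(u)=\frac{Z_{i+1}\{S_i-T_i(u)\}}{Z_i(S_i)}.\tag{2}$$
3. Take the candidates in order. If $p_i(u)<q_j(u)$ for some $u\in[0,1)$, *halt* without output. Otherwise, if $u_i\ne\emptyset$, retain the visit with probability $q_j(u_i)/p_i(u_i)$, using a new independent random number.

For the analysis subjects, let $\hat u_{ij}=u_{ij}$ if the visit is retained, and $\hat u_{ij}=\emptyset$ otherwise. The output $\hat{\mathcal D}$ is formed from $\hat u$ as $\mathcal D^*$ is from $u^*$.

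Remark 2. For $k=0$ the rule is elementary. Among the subjects $i,\dots,M$ that share the group and the $x$-cube of subject $i$, the proportion whose visit falls in the same interval of length $h$ as $u$ equals $hp_i(u)$. For $k\ge1$, (2) is a finite recursion, but we make no claim about its computational cost.

The error of the rule is governed by

$$\Delta=\max_j\ \min_\theta\ \sup_{G,u,x}\left|\ell_{jG}(u,x)-\theta^{\top}T(G,x,u)\right|.$$

**Theorem 1** *For any choice of $m_0,k,R,h$ and of the targets, and for any measurable set $E$,*

$$P\{\text{no halt},\ (W,\hat u)\in E\}\le P\{(W,u^*)\in E\}+\tfrac12\sqrt N\,\Delta.$$

Remark 3. The bound contains no estimation error. A density estimate has an error of order at least $m^{-1/2}$, which would not vanish after multiplication by $\sqrt N$. A poor choice of the targets makes halting likely, but does not affect Theorem 1.

## 4 SELECTION OF THE CELL WIDTH AND OPTIMALITY

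Small cells reduce $\Delta$, but make $S_i$ more informative about $u_i$, which may cause a halt. It turns out that a power of $\log m$ visits per cell is enough. We take

$$m_0=\left\lceil\frac m{\log m}\right\rceil,\qquad \frac1h=\left\lfloor\Big(\frac m{\log^4m}\Big)^{1/D}\right\rfloor,\qquad R=m^{k+1}.\tag{3}$$

We write TV for total variation distance, and count a halt as a separate outcome.

**Theorem 2** *Assume* **(R.1)**, **(X.1)** *and* **(Q.1)**, *in either scheme, and use (3) with a fixed $k\ge\gamma-1$. Then, for all large $m$ and all $n$,*

$$\mathrm{TV}\{(W,\hat u),(W,u^*)\}\le C\sqrt N\Big(\frac{\log^4m}{m}\Big)^{\gamma/D}.\tag{4}$$

*The same bound holds for $\mathrm{TV}(\hat{\mathcal D},\mathcal D^*)$. The constant $C$ and the lower limit on $m$ depend only on $d,k,\gamma,C_0,c_0,\varepsilon$.*

Remark 4. The rule does not use $\gamma$ or $C_0$, so it attains (4) for all $\gamma\le k+1$ at once. For $d=0$, **(Q.1)** allows targets up to $(1-\varepsilon)\min(g_{jA},g_{jB})$. Even with known densities, deletion could not give both groups a density above this minimum.

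Remark 5. The targets can be learned from a pilot sample of $m_0$ further subjects per group. Estimate $g_{jG}$ by its histogram on the cells. For $\varepsilon<1/2$, let $q_j(u)$ be $1-2\varepsilon$ times the minimum of the estimates over $G$ and $x$. Each count has expectation at least $c\log^3m$. If $n$ grows at most polynomially, Chernoff's bound shows that the relative errors tend to zero uniformly in probability. Thus **(Q.1)** holds with probability tending to one, and Theorem 2 applies conditionally on the pilot sample.

For the converse, consider the intermittent scheme with $q_j\equiv1/4$ and $\varepsilon=1/4$. Let $\mathcal P$ be the class of all models satisfying the hypotheses of Section 2 with given $d,\gamma,C_0,c_0$ and group sizes. Define

$$e(m,n)=\inf_{\Phi}\ \sup_{\mathcal P}\ \mathrm{TV}\{\Phi(\text{observed data}),\mathcal D^*\},$$

where $\Phi$ ranges over all randomized transformations, whether or not they act by deletion.

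**Theorem 3** *There is $c>0$ such that, for all large $m$ and all $n$,*

$$e(m,n)\ge c\min\{1,\sqrt N\,m^{-\gamma/D}\}.$$

Theorems 2 and 3 give the threshold at once.

**Corollary 1** *If $n\asymp m^\beta$ with $\beta\ge0$, then $e(m,n)\to0$ if and only if $\gamma>(1+\beta)(d+1)/2$.*

## 5 TESTING FOR THE GROUP EFFECT

The null hypothesis $H_0$ is that the labels are independent of $(Y_1,\dots,Y_m)$. It holds in a randomized trial in which treatment changes no curve. It also holds in (1) if $r_A=r_B$ and the error curves are independent of the labels. Under $H_0$, treatment may still affect the visits in any way allowed by **(T.2)**.

The test is as follows.

1. Apply the deletion rule. If it halts, do not reject.
2. Compute any statistic of $\hat{\mathcal D}$, such as the distance $\sum_l|\hat r_A(t_l)-\hat r_B(t_l)|$ of Ferreira et al.
3. Recompute it for all permutations of the labels in $\hat{\mathcal D}$. Reject if the proportion of values at least as large as the observed one is at most $\alpha$.

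A bandwidth that depends on the labels is part of the statistic, and must be selected again for each permutation. The *ideal test* applies steps 2 and 3 to $\mathcal D^*$.

**Theorem 4** *Under $H_0$, for every statistic and every sample size,*

$$P(\text{reject})\le\alpha+\tfrac12\sqrt N\,\Delta.$$

*Under the conditions of Theorem 2, whether or not $H_0$ holds, the rejection probability differs from that of the ideal test by at most the right side of (4).*

For the time model of Ferreira et al., the elementary rule gives explicit bounds in which only the ratio of the two densities affects the level.

**Corollary 2** *Consider the intermittent scheme with $d=k=0$, and targets that are constant on cells. Let $\omega$ be the largest oscillation of any $\log(g_{jA}/g_{jB})$ on a cell. Under $H_0$,*

$$P(\text{reject})\le\alpha+\tfrac14\sqrt N\,\omega.$$

*In particular, the level is at most $\alpha$ when the densities coincide. If* **(Q.1)** *holds and all $g_{jG}\ge g_0$ on $[0,1)$, then*

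$$P(\text{halt})\le 2nh^{-1}\exp(-\varepsilon^2m_0hg_0/2).$$

Finally, the threshold is not particular to randomization tests.

**Theorem 5** *Let $m\to\infty$ and $Nm^{-2\gamma/D}\to\infty$, and fix $\alpha\in(0,1)$. Consider any tests based on all the observed data whose size over the null models in $\mathcal P$ is at most $\alpha+o(1)$. There are alternatives in $\mathcal P$ against which their power is at most $\alpha+o(1)$, while the ideal test based on the absolute difference between the group means of the subject totals has power tending to one.*

Remark 6. Theorems 3 and 5 use rough response curves. If the responses are assumed smooth, particular statistics may be calibrated under weaker conditions on the visits. Also, Theorem 4 compares power with the ideal study. It does not assert efficiency among tests that use every visit.

## APPENDIX

The letters $c$ and $C$ denote positive constants that may change from line to line.

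**Proof of Theorem 1:** Assume $\Delta<\infty$, and let $\theta_j$ attain the minimum for window $j$. Define a working law $\tilde P$ by keeping the law of $W$ and the functions defining $x_{ij}$, and replacing $g_{jG}$ by

$$\tilde g_{jG}(u\mid x)\propto\exp\{\theta_j^{\top}T(G,x,u)\}.$$

The theorem follows from the next two lemmas.

**Lemma 1** *We have $\mathrm{TV}(P,\tilde P)\le\frac12\sqrt N\Delta$ and $\tilde g_{jG}\ge e^{-2\Delta}g_{jG}$.*

**Proof of Lemma 1:** We can write $\tilde g=ge^f/\int ge^fd\nu$ with $|f|\le\Delta$, which gives the second claim. By Hoeffding's lemma,

$$\mathrm{KL}(g,\tilde g)=\log\int ge^fd\nu-\int gf\,d\nu\le\Delta^2/2.$$

The chain rule gives $\mathrm{KL}(P,\tilde P)\le N\Delta^2/2$, and Pinsker's inequality completes the proof. ∎

**Lemma 2** *Under $\tilde P$, ideal visits $u^*$ independent of $W$ can be constructed so that $\hat u=u^*$ whenever the rule does not halt.*

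**Proof of Lemma 2:** Condition on $W$ and on all visits and random numbers before window $j$. The list and the functions $T_i$ are then fixed, and $(u_1,\dots,u_M)$ has a $\nu^M$-density proportional to $\exp(\theta_j^\top S_1)$.

Condition further on $S_1,u_1,\dots,u_{i-1}$ and the random numbers of the earlier candidates. This determines $S_i$, and hence whether the rule halts at $i$. The law of $(u_i,\dots,u_M)$ is now the normalized restriction of $\nu^{M-i+1}$ to the set $\{\sum_{l\ge i}T_l(u_l)=S_i\}$. Thus $u_i$ has density $p_i$. If there is no halt, $\hat u_{ij}$ has conditional density $p_i\cdot q_j/p_i=q_j$ on $[0,1)$.

Set $u^*=\hat u$ until a halt occurs, and afterwards generate $u^*$ by the ideal mechanism with new random numbers. At each step the conditioning information includes $W$ and all previous values of $u^*$, and the next value has its ideal conditional law. This determines the joint law of $(W,u^*)$. ∎

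**Proof of Theorem 2:** We first bound $\Delta$. Rounding a point to its grid changes $\ell_{jG}$ by at most $C(h/R)^{\min(\gamma,1)}\le Ch^\gamma$. On each cell, $\ell_{jG}$ is within $Ch^\gamma$ of a Taylor polynomial of degree at most $k$. At the rounded point, this polynomial is a linear function of $\phi(z)$. Hence

$$\Delta\le Ch^\gamma.\tag{5}$$

By Lemmas 1 and 2, it remains to bound $\tilde P(\text{halt})$.

For $a>0$ and laws on an integer lattice, put

$$d_a(\mu,\mu')=\sup_E\{\mu(E)-e^a\mu'(E)\}.$$

This quantity is jointly convex and invariant under a common translation. It therefore does not increase when both laws are convolved with a third one. Moreover,

$$d_{2a}(\mu,\mu'')\le d_a(\mu,\mu')+e^ad_a(\mu',\mu'').\tag{6}$$

Let $\mu_v$ be the translate of $\mu$ by $v$, and put $\Lambda_a(\mu;v)=d_a(\mu_v,\mu)+d_a(\mu,\mu_v)$. This is convex in $\mu$.

**Lemma 3** *Let $z_1,\dots,z_L$ be uniform on $\mathcal Z$ and $\xi_1,\dots,\xi_L$ uniform on $\{0,1\}$, all independent. Let $\mu$ be the conditional law of $\sum_l\xi_l\phi(z_l)$ given the $z_l$. Then, for every $z\in\mathcal Z$,*

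$$\mathrm E\,\Lambda_a\{\mu;\phi(z)\}\le C\exp(-cL/\log R),$$

*where $c$ and $C$ depend only on $a,k,D$.*

**Proof of Lemma 3:** Consider a block sum $U=\sum_{l=1}^{L_0}\xi_l\phi(z_l)$. Let $\tau(v)$ be the total variation distance between $U$ and $U+v$, conditionally on the $z_l$. The function $\tau$ is even and subadditive.

*A typical shift.* Add an independent pair $(z_0,\xi_0)$ and put $U'=U+\xi_0\phi(z_0)$. This vector takes at most $\{1+(L_0+1)R^k\}^K$ values. Given $z_0,\dots,z_{L_0}$, the $\xi_l$ are independent, so their mutual informations with $U'$ satisfy

$$\sum_{l=0}^{L_0}\mathrm I(\xi_l;U')\le H:=K\log\{1+(L_0+1)R^k\}.$$

Each of the two laws of $U'$ given $\xi_0$ is at distance $\tau\{\phi(z_0)\}/2$ from their average. Pinsker's inequality gives $\mathrm I(\xi_0;U')\ge\tau\{\phi(z_0)\}^2/2$. Taking expectations and using symmetry in $l$, we obtain

$$\mathrm E\,\tau\{\phi(z_0)\}\le\{2H/(L_0+1)\}^{1/2}.\tag{7}$$

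*Every shift.* Fix $z$ and put $R_0=\lceil R/(2k+2)\rceil$. Let $y$ have independent coordinates whose absolute values are uniform on $\{0,\dots,R_0-1\}$, each directed from $z$ towards the farther face of $\mathcal Z$. For $1\le l\le k+1$, the point $z+ly$ lies in $\mathcal Z$, and takes each value with probability at most $(2k+2)^DR^{-D}$.

Differences of order $k+1$ annihilate $\phi$, so

$$\phi(z)=\sum_{l=1}^{k+1}(-1)^{l+1}\binom{k+1}{l}\phi(z+ly).$$

Apply subadditivity, average over $y$, and use (7). This gives

$$\mathrm E\,\tau\{\phi(z)\}\le2^{k+1}(2k+2)^D\{2H/(L_0+1)\}^{1/2}\le\tfrac12,$$

provided that $L_0=\lceil C_1\log R\rceil$ with $C_1=C_1(k,D)$ large enough.

*Amplification.* Put $v=\phi(z)$. Let $f$ be the conditional probability function of $U$, and let $f^\circ(s)=\min\{f(s),f(s+v)\}$. Then $f^\circ$ has mass $1-\tau(v)$, and

$$f(s)\ge\tfrac12f^\circ(s)+\tfrac12f^\circ(s-v).$$

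We may therefore represent $U$ as $U^\circ+\chi\zeta v$. Here $\chi$ is an indicator with conditional mean $1-\tau(v)$, and $\zeta$ is a fair bit independent of $U^\circ$, $\chi$ and the $z_l$. Unconditionally, $P(\chi=1)\ge1/2$.

Use this representation independently in $\lfloor L/L_0\rfloor$ disjoint blocks, and let $J$ be the sum of their indicators. Given everything except the bits $\zeta$, the full sum is a constant plus $vX$, where $X$ is binomial $(J,1/2)$. The likelihood ratio of $X+1$ to $X$, at the point $x+1$, is $(x+1)/(J-x)$. By convexity, the symmetry of the binomial law and Hoeffding's inequality,

$$\mathrm E\,\Lambda_a(\mu;v)\le2P\{X+1>e^a(J-X)\}\le C\,\mathrm Ee^{-cJ}\le C\Big(\frac{1+e^{-c}}2\Big)^{\lfloor L/L_0\rfloor}.$$

This proves the lemma. ∎

Let $\mathcal V$ be the set of values of $T$, so that $|\mathcal V|\le1+2(R/h)^D\le m^C$. Let $\mu^j$ be the working law of the sum of $T$ over the reserve subjects at risk in window $j$, given their labels and pairs $(\rho_{ij},x_{ij})$. Define

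$$\Gamma_j=\sum_{v\in\mathcal V}\Lambda_a(\mu^j;v),$$

which is a function of these labels and pairs only.

**Lemma 4** *Under the true law $P$, $\mathrm E\,\Gamma_j\le C|\mathcal V|\exp(-c_2\log^2m)$ for some $c_2>0$.*

**Proof of Lemma 4:** The term $v=0$ vanishes. Fix $v\ne0$, equal to $\phi(z)$ in the block of a group $G$ and a cell $Q$. Draw the pairs $(\rho,x)$ of the reserve from their true law, and then the visits from $\tilde g$.

By **(R.1)** and Lemma 1, $\tilde g$ is bounded below on $[0,1)\cup\{\emptyset\}$. By **(X.1)**, the law of $(\rho,x,u)$ thus dominates $c\,dx\,\nu(du)$ on $\{\rho=1\}$. In particular, it dominates $ch^D$ times the following law: set $\rho=1$, draw $(u',x)$ uniformly on $Q$, and let $u=u'$ or $u=\emptyset$ according to a fair bit.

Call a reserve subject of group $G$ *active* if it is drawn from this mixture component. The number $L$ of active subjects is binomial $(m_0,ch^D)$, and the integer coordinates of their points $(u',x)$ are independent and uniform on $\mathcal Z$.

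Condition on everything except the fair bits of the active subjects. This refines the conditioning that defines $\mu^j$. The reserve sum becomes a constant plus the sum of Lemma 3, placed in the block $(G,Q)$. Convexity and Lemma 3 give

$$\mathrm E\,\Lambda_a(\mu^j;v)\le C\,\mathrm E\exp(-cL/\log R)\le C\exp(-c'm_0h^D/\log R).$$

By (3), $m_0h^D\ge\log^3m$ and $\log R=(k+1)\log m$. Summing over $v$ proves the lemma. ∎

We now take $a=\varepsilon/4$, and $m$ so large that $\Delta\le\varepsilon/8$. Work under $\tilde P$, conditionally on everything before window $j$, and fix a candidate $i$. Let $\mu$ and $\bar\mu$ be the laws of $S_{i+1}$ and $S_i$.

The reserve comes last in the list, so $\mu$ is a convolution of $\mu^j$ with another law. Also, $\bar\mu$ is a mixture of the $\mu_{v'}$, $v'\in\mathcal V$. Convexity and (6) give

$$d_{2a}(\bar\mu,\mu_v)\le e^a\Gamma_j,\qquad v\in\mathcal V.$$

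For $E_v=\{s:\bar\mu(s)>e^{3a}\mu_v(s)\}$, it follows that

$$\bar\mu(E_v)\le e^{2a}\mu_v(E_v)+e^a\Gamma_j\le e^{-a}\bar\mu(E_v)+e^a\Gamma_j,$$

and so $\bar\mu(E_v)\le C\Gamma_j$. If $S_i$ lies in none of these sets, Bayes' formula, Lemma 1 and **(Q.1)** give, for every $u\in[0,1)$,

$$p_i(u)=\tilde g_{jG_i}(u\mid x_{ij})\frac{\mu_{T_i(u)}(S_i)}{\bar\mu(S_i)}\ge e^{-2\Delta-3a}g_{jG_i}(u\mid x_{ij})\ge q_j(u).$$

The conditional probability of a halt in window $j$ is therefore at most $Cm|\mathcal V|\Gamma_j$.

Put $\lambda_m=\exp(-\frac12c_2\log^2m)$. Lemmas 1 and 4 and Markov's inequality yield

$$\tilde P(\text{halt})\le\tilde P\big(\max_j\Gamma_j>\lambda_m\big)+CN|\mathcal V|\lambda_m\le\tfrac12\sqrt N\Delta+CN|\mathcal V|\lambda_m.$$

We may assume $N\le m^{2\gamma/D}$, since otherwise (4) is trivial. The last term is then smaller than any negative power of $m$, and (4) follows from (5). The two data sets are the same function of $(W,\hat u)$ and of $(W,u^*)$, so the bound holds for them too. ∎

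**Proof of Theorems 3 and 5:** Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^D$, such that $|\psi|\le1$ and $\int\psi(u,x)\,du=0$ for every $x$. For $\kappa\in(0,1)$, put $\delta=1/\lceil(m/\kappa)^{1/D}\rceil$.

Divide $[0,1)^D$ into cubes of side $\delta$. Let $\Psi_j$ be the sum of rescaled copies of $\psi$ on these cubes, each multiplied by a sign, and let $\sigma$ collect the signs over all windows and cubes.

Take the $x_{ij}$ independent and uniform. In window $j$, let $Y_i=\pm1$ be obtained by thresholding an independent uniform variable, so that its conditional mean at $(u,x_{ij})$ is as in the table. Every visit is missed with probability $1/2$.

| | Visit density on $[0,1)$ | Mean response |
|---|---|---|
| Group $B$, both models | $1/2$ | $\Psi_j/2$ |
| Group $A$, model $P_{0,\sigma}$ | $(1+\eta\Psi_j)/2$ | $\Psi_j/2$ |
| Group $A$, model $P_{1,\sigma}$ | $1/2$ | $(\Psi_j+\eta\Psi_j^2)/2$ |

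For $0<\eta\le1/4$, the derivatives of order $l$ of $\log(1+\eta\Psi_j)$ are $O(\eta\delta^{-l})$. Hence both models belong to $\mathcal P$ when $\eta\le c_1\delta^\gamma$, for a constant $c_1\le1/4$ not depending on $\kappa$. The model $P_{0,\sigma}$ satisfies $H_0$.

**Lemma 5** *Let $\bar P_0$ and $\bar P_1$ be the laws of the observed data, averaged over independent fair signs. Then $\mathrm{TV}(\bar P_0,\bar P_1)\le\eta\sqrt{2\kappa N}$.*

**Proof of Lemma 5:** Condition on the labels, on which visits are missed and their summaries, and on the cube containing each remaining visit. This information has the same law in both models and is independent of $\sigma$. Given it, the data in different cubes and windows are independent.

Within its cube, a visit of group $A$ with response $y$ has, relative to the uniform law, the respective densities

$$f_0=(1+\eta\Psi_j)(1+y\Psi_j/2),\qquad f_1=f_0-\eta\Psi_j\ge3/8.$$

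Thus $\mathrm{KL}(f_0,f_1)\le\int(f_0-f_1)^2/f_1\le3\eta^2$. Visits of group $B$ have the same density in both models.

A cube containing a single visit contributes no divergence, because $f_0-f_1$ averages to zero over the sign. By convexity, any other cube contributes at most $3\eta^2$ per visit. The expected number of visits sharing a cube with another one is at most $Nm\delta^D\le\kappa N$. Therefore $\mathrm{KL}(\bar P_0,\bar P_1)\le3\kappa N\eta^2$, and Pinsker's inequality applies. ∎

In the ideal study, the number $L$ of visits of group $A$ is binomial $(n(m_A-m_0),1/4)$. Given $L$, the number of positive responses among them is binomial $(L,\pi)$. Here $\pi=1/2$ under $P_{0,\sigma}$ and $\pi=1/2+\eta\int\psi^2/4$ under $P_{1,\sigma}$, whatever $\sigma$ is.

For Theorem 3, take $\eta=\min(c_1\delta^\gamma,N^{-1/2})$. Given $L\ge1$, the probability of a strict majority of positive responses has derivative in $\pi$ equal to

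$$L\,P\{\mathrm{Bin}(L-1,\pi)=\lfloor L/2\rfloor\}.$$

By Stirling's formula, this is at least $c\sqrt L$ for $0\le\pi-1/2\le1/(4\sqrt L)$. Since $L\le N$ and $\mathrm E\sqrt L\ge c\sqrt N$, the two ideal probabilities of a majority differ by at least $c_3\eta\sqrt N$, with $c_3$ not depending on $\kappa$.

A transformation $\Phi$ cannot increase total variation. Averaging over $\sigma$ and using Lemma 5, we get

$$2e(m,n)+\eta\sqrt{2\kappa N}\ge c_3\eta\sqrt N.$$

A small fixed $\kappa$ proves Theorem 3.

For Theorem 5, let $\kappa\to0$ and define $\eta$ by $N\eta^2=\kappa^{-1/2}$. Since $Nm^{-2\gamma/D}\to\infty$, we have $\eta\le c_1\delta^\gamma$ if $\kappa$ decreases slowly enough. Lemma 5 gives $\mathrm{TV}(\bar P_0,\bar P_1)\to0$. A test of size $\alpha+o(1)$ thus has average power at most $\alpha+o(1)$, and so at most this power against some $P_{1,\sigma}$.

In the ideal study under $P_{1,\sigma}$, the subject totals are independent with variances at most $n$. Their mean is $0$ in group $B$ and $b=n\eta\int\psi^2/8$ in group $A$. Since $mb^2/n\asymp N\eta^2\to\infty$, the observed difference of means is $b\{1+o_P(1)\}$. Its permutation distribution has mean zero and variance $O_P\{(n+b^2)/m\}=o_P(b^2)$. By Chebyshev's inequality, the P-value tends to zero in probability. ∎

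**Proof of Theorem 4:** Under $H_0$ and given the reserve set, the labels of the analysis subjects are uniform over the assignments with their group sizes. They are independent of the curves and of $u^*$. The ideal test therefore has level $\alpha$. Both claims follow by applying Theorems 1 and 2 to the rejection event. ∎

**Proof of Corollary 2:** On each cell, let $w_j$ be $g_{jB}$ divided by its cell average. Replace Lebesgue measure in $\nu$ by $w_j(u)\,du$. Every cell still has mass $h$, so the rule is unchanged.

Relative to the new measure, the log-odds of group $B$ are constant on cells, and those of group $A$ are within $\omega/2$ of such a function. Lemmas 1 and 2 apply with $\Delta\le\omega/2$ and ideal density $q_jw_j$. This density is common to both groups, which gives the first bound.

For the second, fix a window, a group and a cell, and let $\pi\ge hg_0$ be the probability of a visit in that cell. By Remark 2 and **(Q.1)**, a halt caused by this cell requires the proportion of such visits among the last $l$ listed subjects of the group to fall below $(1-\varepsilon)\pi$, for some $l\ge m_0$. These proportions form a reversed martingale. Doob's inequality and Chernoff's bound give probability at most $\exp(-\varepsilon^2m_0\pi/2)$. Summing over the $2n/h$ choices completes the proof. ∎

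## REFERENCES

Barber, R.F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics* **50**, 2514-2544.

Berrett, T.B., Wang, Y., Barber, R.F. and Samworth, R.J. (2020). The conditional permutation test for independence while controlling for confounders. *J. R. Statist. Soc. B* **82**, 175-197.

Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I. and Naor, M. (2006). Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT 2006*, 486-503.

Elias, P. (1972). The efficient construction of an unbiased random sequence. *Annals of Mathematical Statistics* **43**, 865-870.

Ferreira, E., Núñez-Antón, V. and Rodríguez-Póo, J. Two-stage nonparametric regression for longitudinal data. Manuscript, Universidad del País Vasco and Universidad de Cantabria.

Gemmell, P., Lipton, R., Rubinfeld, R., Sudan, M. and Wigderson, A. (1991). Self-testing/correcting for polynomials and for approximate functions. *Proc. 23rd ACM Symposium on Theory of Computing*.

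Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Annals of Statistics* **50**, 3388-3414.

Lin, H., Scharfstein, D.O. and Rosenheck, R.A. (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. *J. R. Statist. Soc. B* **66**, 791-813.

McDonald, D.R. (1979). On local limit theorems for integer-valued random variables. *Theory Probab. Appl.* **24**, 613-619.

O'Reilly, F.J. and Quesenberry, C.P. (1973). The conditional probability integral transformation and applications to obtain composite chi-square goodness-of-fit tests. *Annals of Statistics* **1**, 74-83.

Pullenayegum, E.M. (2016). Multiple outputation for the analysis of longitudinal data subject to irregular observation. *Statistics in Medicine* **35**, 1800-1818.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305-1321.

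Rosenbaum, P.R. (1984). Conditional permutation tests and the propensity score in observational studies. *J. Amer. Statist. Assoc.* **79**, 565-574.

Sang, P., Kong, D. and Yang, S. (2022). Functional principal component analysis with informative observation times. arXiv:2203.14760.

von Neumann, J. (1951). Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series* **12**, 36-38.

Zhu, C. and Wang, J.-L. (2023). Testing homogeneity: the trouble with sparse functional data. *J. R. Statist. Soc. B* **85**, 705-731.
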